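\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\title{Mutual Information from Per-Class Accuracy, in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decoding studies report classification accuracy, while the quantity one would like to compare across brain regions and experiments is the mutual information $I$. Zheng and Benjamini showed that one determines the other in a high-dimensional limit with Gaussian log-likelihoods. That assumption is hard to check, and the general strong converses of information theory have error terms that grow with the number of neurons.

We give a link that holds for every stimulus distribution and every population size. Ask, for each stimulus, how many random classes it takes to halve its Bayes accuracy. The mean logarithm of this number is $I+O(\sqrt I+1)$. This holds for Gaussian noise, for independent spiking neurons of bounded dynamic range, and for weakly coupled Ising populations. It follows from two-sided bounds, valid at any number of classes, which are sharp for Gaussian noise. The key fact is that $\sqrt I$ is a Lipschitz function of the channel, and that an independent population has the Lipschitz constant of its worst single neuron. The single-neuron condition is also necessary. As further consequences we obtain a strong Fano inequality and a coding theorem in which the blocklength does not appear.
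\end{abstract}

\section{Introduction}

The information that a neural response $Y=(Y_1,\dots,Y_n)$ carries about a stimulus $X$ is measured by
\[
I=I(X;Y)=\E\log\frac{p(Y\mid X)}{p(Y)}.
\]
With many neurons or voxels, direct estimation of $I$ is out of reach. Experimenters therefore classify the stimulus from the response, and convert the result into information by Fano's inequality or the confusion matrix [2]. Both conversions give only lower bounds, and with $k$ classes neither can exceed $\log k$.

Zheng and Benjamini [1] proposed to draw the $k$ classes at random from the stimulus distribution. They considered a limit in which the dimension grows, $I$ converges, and the log-likelihoods become jointly normal. There the average Bayes error $e_{ABE,k}$ tends to $\pi_k(\sqrt{2I})$, where
\[
\pi_k(\mu)=1-\int\phi(z-\mu)\Phi(z)^{k-1}dz
\]
and $\phi,\Phi$ are the standard normal density and distribution function. Inverting this relation gives their estimator $\hat I_{HD}$. They note that the limiting regime is difficult to verify, and that outside it the estimator can err in either direction. This leaves open the question behind their work: for which systems does accuracy determine information, and how closely?

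Later work describes how average accuracy changes with $k$ [3]. Pairwise divergences between stimuli bound $I$ from both sides [4], though in general the bounds differ by at least a constant factor. For a fixed finite stimulus set, $I$ saturates exponentially as independent neurons are added [5, 6].

The closest results come from the theory of strong converses [7]. For Gaussian channels and product channels with bounded densities, Liu, van Handel and Verd\'u [8] prove
\begin{equation}\label{lhv}
\log k\le I+O(\sqrt{nA})+A,
\end{equation}
where $e^{-A}$ is the geometric mean of the per-class accuracies. Polyanskiy and Wu [9] prove continuity estimates for mutual information which likewise carry a factor $\sqrt n$. These results are designed for the case where $I$ is proportional to $n$. They say little about a large population of weakly tuned or redundant neurons, where $n$ can be arbitrarily large while $I$ stays fixed.

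\subsection{Our contributions}

We keep the random classes of [1], but record the accuracy $a_k(x)$ and the Bayes error $e_k(x)$ separately for each stimulus $x$. Put
\[
R=\log k,\qquad A=\E\log\frac1{a_k(X)},\qquad F=\E\log\frac1{e_k(X)}.
\]
We prove that
\begin{equation}\label{bracket}
\sqrt R-c\sqrt A\ \le\ \sqrt I\ \le\ \sqrt{R+F}+c\sqrt F .
\end{equation}
The constant $c$ depends only on the noise model. It is $1$ for Gaussian noise of any fixed covariance, and $\sqrt{1+B}$ for independent Poisson neurons whose rates vary by a factor of at most $e^B$. The stimulus distribution, the shapes of the tuning curves and the number of neurons are arbitrary. The lower bound holds for every classifier. It has the form of \eqref{lhv}, with $n$ replaced by $I$.

Letting the number of classes depend on the stimulus closes the gap in \eqref{bracket}. Let $K^*(x)$ be the least power of two $k$ for which $e_k(x)\ge1/2$, and define the \emph{threshold information}
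\[
I_{TH}=\E\log K^*(X).
\]
We show that $|\sqrt{I_{TH}}-\sqrt I|\le c+3$. The relative error thus vanishes as the information grows, uniformly over stimulus distributions and population sizes.

These bounds come from one inequality, which we call stability. Our main theorem is that stability passes from single neurons to independent populations with no loss in the constant. We also prove a converse: if \eqref{bracket} holds for all populations of a given type of neuron, then that neuron is stable. For independent neurons, this characterizes when accuracy controls information in the sense of \eqref{bracket}.

Several of our tools are borrowed. Conditioning on correct decoding is a standard change of measure [10]. Exchanging coordinates one at a time is the classical way to compare broadcast channels [11]. For coupled neurons we use the decomposition of Bauerschmidt and Bodineau [12] and transport inequalities [13--15], in the spirit of [9]. For Gaussian noise alone, bounds like \eqref{bracket} can also be extracted from Chen's convexity theorem for Gaussian moment generating functions [16].

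Section 2.1 gives the setting, Section 2.2 the stability theorems, and Section 2.3 their consequences for classification. Section 3 contains examples, including sharpness, and Section 4 discusses limitations. Proofs are in the appendix.

\section{Theory}

\subsection{Setting}

All spaces are standard Borel and all logarithms are natural. The stimulus $X$ has law $G$. Given $X=x$, the response has law $W_x$, with a jointly measurable density $w_x(y)$. We write $p(y)$ for the marginal density.

Draw exemplars $X^{(1)},\dots,X^{(k)}$ i.i.d.\ from $G$, choose one of them uniformly, and generate a test response from it. A classifier guesses the chosen index. It may use the test response, the exemplars, and training data which, given the exemplars, are independent of the chosen index and the test response. Let $a_k(x)$ be its probability of success given that the chosen exemplar is $x$. The Bayes rule maximizes $w_{X^{(i)}}(Y)$ and breaks ties uniformly. Let $e_k(x)$ be its conditional probability of error, so that $e_{ABE,k}=\E e_k(X)$.

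We will compare $W$ with other channels. Let $\xi$ be a random label, let $X=x(\xi)$ be a function of it, and write $W_\xi$ for $W_{x(\xi)}$. For any channel $V=(V_\xi)$ into the response space, let $I(V)$ be the mutual information between $\xi$ and a draw from $V_\xi$. Thus $I(W)=I(X;Y)$. Put $D=\E\,\KL(V_\xi\|W_\xi)$.

\textbf{Definition.} For $c\ge1$, the channel $W$ is \emph{$c$-stable} if, for every label $\xi$ with finitely many values, every map $x(\cdot)$ and every $V$,
\begin{equation}\label{stable}
\big|\sqrt{I(V)}-\sqrt{I(W)}\big|\le c\sqrt D .
\end{equation}

Stability is preserved when $W_x$ is replaced by $W_{f(x)}$, for any tuning function $f$. A \emph{population of $W$-neurons} is a channel $s\mapsto W_{f_1(s)}\otimes\dots\otimes W_{f_n(s)}$ on any stimulus space.

\subsection{Stability results}

\textbf{Theorem 1.} \emph{
\begin{itemize}
\item[(a)] If $W^1,\dots,W^n$ are $c$-stable, then so is $x\mapsto W^1_x\otimes\dots\otimes W^n_x$.
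\item[(b)] If $w_x(y)\le e^Bw_{x'}(y)$ for all $x,x',y$, then $W$ is $\sqrt{1+B}$-stable.
\item[(c)] The channel $x\mapsto N(\mu(x),\Sigma)$, with $\Sigma$ nonsingular, is $1$-stable. The channel $x\mapsto\mathrm{Poisson}(\mu(x))$ is $\sqrt{1+B}$-stable if $\mu(x)\le e^B\mu(x')$ for all $x,x'$.
\end{itemize}}

For example, consider independent logistic neurons whose log-odds each range over an interval of length $B$. The population is $\sqrt{1+B}$-stable, although its log-likelihood ratios can be of order $nB$. The difficulty in (a) is that the inputs to different neurons are arbitrarily dependent, and that $V$ need not be a product.

Independence can be relaxed. The next result covers stimulus-dependent pairwise maximum entropy models [17] with weak couplings.

\textbf{Theorem 2.} \emph{Let $w_x(y)\propto\exp(\frac12y^TJy+\theta(x)^Ty)$ on $\{-1,1\}^n$. Suppose that $0\preceq J\preceq(1-\delta)I_n$ for some $\delta>0$, and that $|\theta_j(x)|+\sum_l|J_{jl}|\le b$ for all $j$ and $x$. Then $W$ is $c$-stable with $c=9e^{b+1}/\sqrt\delta$.}

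The diagonal of $J$ does not affect the model, so it may be adjusted to meet the conditions.

\subsection{From accuracy to information}

Conditioning on correct classification produces a channel with much information. Conditioning on a Bayes error produces a channel with little. Stability compares both with the true channel.

\textbf{Theorem 3.} \emph{
\begin{itemize}
\item[(a)] Let $W$ be $c$-stable, let $G$ be arbitrary, and fix any classifier for each $k$. Let $K(x)$ be a positive integer-valued function with $R=\E\log K(X)<\infty$. Let $H$ be the entropy of $K(X)$, and put $A=-\E\log a_{K(X)}(X)$ and $F=-\E\log e_{K(X)}(X)$. Then
\[
\sqrt{(R-H)_+}-c\sqrt A\ \le\ \sqrt I\ \le\ \sqrt{R+F}+c\sqrt F .
\]
For constant $K$ this is \eqref{bracket}.
\item[(b)] Conversely, suppose that \eqref{bracket} holds for every population of $W$-neurons, every finitely supported stimulus distribution, every $k$ and every classifier. Then $W$ is $(c+1)$-stable.
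\end{itemize}}

In the next statement we set $K^*(x)=\infty$ if no power of two has $e_k(x)\ge1/2$.

\textbf{Corollary 1.} \emph{Let $W$ be $c$-stable and $I<\infty$.
\begin{itemize}
\item[(a)] $|\sqrt{I_{TH}}-\sqrt I|\le c+3$.
\item[(b)] With $F_2=-\E\log e_2(X)$, we have $\sqrt{F_2}-c-4\le\sqrt I\le(1+c)\sqrt{F_2}+1$.
\item[(c)] Suppose $c=1$ and $k\ge2$. For any classifier, define $\hat I_{HD}$ by $1-\pi_k\big((2\hat I_{HD})^{1/2}\big)=\max(e^{-A},1/k)$. Then
\[
\sqrt I\ge\min(\hat I_{HD},\log k)^{1/2}-1.2 .
\]
\end{itemize}}

Part (b) says that two classes already give large information to within a constant factor, as the pairwise bounds of [4] would suggest. Part (c) makes precise the proposal in [1] to read $\hat I_{HD}$ as a lower bound when the classifier is imperfect.

If the stimulus is Gaussian and the encoding is smooth, the pooled error used in [1] is enough.

\textbf{Corollary 2.} \emph{Let $W$ be $c$-stable, let $X\sim N(0,I_d)$, and suppose that $\KL(W_{x'}\|W_x)\le\frac12\tau^2|x-x'|^2$ for all $x,x'$. Put $\bar A=-\log\E a_k(X)$, $\bar F=-\log e_{ABE,k}$ and $c'=c\sqrt{1+\tau^2}$. Then}
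\[
\sqrt{(\log k-\bar A)_+}-c'\sqrt{\bar A}\ \le\ \sqrt I\ \le\ \sqrt{\log k+\bar F}+c'\sqrt{\bar F}.
\]

This applies to $Y=\mu(X)+N(0,I_n)$ for every $\tau$-Lipschitz $\mu$, linear or not.

Finally, information counts the stimuli that a population can tell apart in a single trial. For a set $\mathcal S$ of stimuli, let $C$ be the supremum of $I$ over finitely supported laws on $\mathcal S$. Let $M_\epsilon$ be the length of the longest list from $\mathcal S$ whose entries some rule identifies, each with error probability at most $\epsilon$.

\textbf{Corollary 3.} \emph{If $W$ is $c$-stable, $C<\infty$ and $0<\epsilon<1$, then}
\[
C-3c\sqrt{C\log\tfrac2\epsilon}-\log\tfrac{16}\epsilon\ \le\ \log M_\epsilon\ \le\ \Big(\sqrt C+c\sqrt{\log\tfrac1{1-\epsilon}}\Big)^2 .
\]

This is a coding theorem with strong converse, under an arbitrary constraint on the codewords, whose error term depends on the capacity and not on the blocklength.

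\section{Examples}

\textbf{The lower bound is sharp.} Let $u_1,\dots,u_{2d}$ be orthonormal, let the noise be standard Gaussian, and let $X$ be uniform on $\{\sqrt{2\iota}\,u_j:j\le d\}$. Comparison with pure noise gives $I\le\iota$. As $d\to\infty$, the Bayes accuracy of every stimulus tends to $1-\pi_k(\sqrt{2\iota})$. The maximum of $k-1$ standard normals is at most $\sqrt{2R}$ with probability at least $1/2$, so
\begin{equation}\label{pibound}
1-\pi_k(\mu)\ge\tfrac12\Phi(\mu-\sqrt{2R}).
\end{equation}
Now let $\iota\to\infty$ with $R/\iota\to r>1$. Then $A\le(\sqrt R-\sqrt\iota)^2+o(\iota)$, so $\sqrt R-\sqrt A\ge(1-o(1))\sqrt\iota$. Hence $I/\iota\to1$ and the lower bound in \eqref{bracket} is asymptotically attained. In this sense the curve $\pi_k$ found in [1] is the extreme case among all models with Gaussian noise.

\textbf{The upper bound is sharp.} Take $0<r<1$ instead. With probability $\eta$, replace $X$ by a uniform draw from $\{\sqrt{2R}\,u_{d+j}:j\le d\}$. Let $d\to\infty$ and then $\iota\to\infty$. Concavity of $I$ in $G$ and the first example give $I\ge(1-\eta-o(1))\iota$.

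Measure log-likelihoods against pure noise. A true exemplar of the first kind scores $N(\iota,2\iota)$, and one of the second kind scores $N(R,2R)$. There are about $\eta k$ false exemplars of the second kind, with independent $N(-R,2R)$ scores. The best of these is at least $R-o(\iota)$ with probability at least $1/2$. Therefore $F\le(\iota-R)^2/(4\iota)+o(\iota)$, and
\[
\sqrt{R+F}+\sqrt F\le\frac{\iota+R}{2\sqrt\iota}+\frac{\iota-R}{2\sqrt\iota}+o(\sqrt\iota)=(1+o(1))\sqrt\iota .
\]
Letting $\eta\to0$ shows that the upper bound is asymptotically attained.

\textbf{Pooling can fail.} Let $X$ be a blank stimulus with probability $1/2$, and otherwise one of $N$ widely separated signals in Gaussian noise. Fix any $k\ge2$. As $N$ and the separation grow, $I\to\infty$, while $e_{ABE,k}$ stays between $1/8$ and $1/2+o(1)$. So Corollary 2 needs some assumption on the stimuli.

\textbf{Which neurons are stable.} For finite alphabets the condition is explicit.

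\textbf{Proposition 1.} \emph{A channel with finite input and output alphabets is $c$-stable for some $c$ if and only if any two of the laws $W_x$ have equal or disjoint supports.}

A neuron that fires unreliably for one stimulus and never fires for another fails this test. By Theorem 3(b), no bound of the form \eqref{bracket} holds for all populations of such neurons. A positive spontaneous firing probability restores stability.

\section{Discussion}

The results above do not ask the stimulus to be high-dimensional, or the log-likelihoods to be normal. They ask for a property of the noise, which for independent neurons can be checked one neuron at a time. In return they give an interval in place of the exact formula of [1]. The first two examples show that neither end of the interval can be improved to leading order.

Three limitations remain. First, the upper bound in \eqref{bracket} concerns the Bayes rule, so a trained classifier supports only the lower bound. Second, our statements concern exact accuracies, and we have not studied how to estimate them from finitely many trials. In particular $K^*$ is typically exponential in $I$, in keeping with the known limits on certifying large information from samples [18]. Third, the constants make Corollary 1(a) informative only when $I$ is large compared with $(c+3)^2$. For smaller $I$ one should use Theorem 3 directly.

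It would be useful to extend Theorem 2 to couplings that depend on the stimulus, and to find a necessary and sufficient condition for stability of coupled populations.

\section*{References}
{\small

[1] Zheng, C. Y. \& Benjamini, Y. (2016). ``Estimating mutual information from average classification error.'' arXiv:1606.05229.

[2] Quian Quiroga, R. \& Panzeri, S. (2009). ``Extracting information from neuronal populations: information theory and decoding approaches.'' \emph{Nature Reviews Neuroscience}, 10, 173--185.

[3] Zheng, C., Achanta, R. \& Benjamini, Y. (2018). ``Extrapolating expected accuracies for large multi-class problems.'' \emph{J. Mach. Learn. Res.}, 19. arXiv:1712.09713.

[4] Haussler, D. \& Opper, M. (1997). ``Mutual information, metric entropy and cumulative relative entropy risk.'' \emph{Ann. Statist.}, 25, 2451--2492.

[5] Kang, K. \& Sompolinsky, H. (2001). ``Mutual information of population codes and distance measures in probability space.'' arXiv:cond-mat/0101161.

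[6] Li, Z., Tian, Y., Leighton, M. P. \& Lynn, C. W. (2026). ``Mutual information in high-dimensional neural coding.'' arXiv:2610.22206.

[7] Ahlswede, R., G\'acs, P. \& K\"orner, J. (1976). ``Bounds on conditional probabilities with applications in multi-user communication.'' \emph{Z. Wahrsch. Verw. Gebiete}, 34, 157--177.

[8] Liu, J., van Handel, R. \& Verd\'u, S. (2018). ``Second-order converses via reverse hypercontractivity.'' arXiv:1812.10129.

[9] Polyanskiy, Y. \& Wu, Y. (2016). ``Wasserstein continuity of entropy and outer bounds for interference channels.'' arXiv:1504.04419.

[10] Tyagi, H. \& Watanabe, S. (2020). ``Strong converse using change of measure arguments.'' \emph{IEEE Trans. Inf. Theory}, 66, 689--703.

[11] El Gamal, A. (1979). ``The capacity of a class of broadcast channels.'' \emph{IEEE Trans. Inf. Theory}, 25, 166--169.

[12] Bauerschmidt, R. \& Bodineau, T. (2019). ``A very simple proof of the LSI for high temperature spin systems.'' \emph{J. Funct. Anal.}, 276, 2582--2588.

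[13] Marton, K. (1996). ``A measure concentration inequality for contracting Markov chains.'' \emph{Geom. Funct. Anal.}, 6, 556--571.

[14] Samson, P.-M. (2000). ``Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes.'' \emph{Ann. Probab.}, 28, 416--461.

[15] Otto, F. \& Villani, C. (2000). ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality.'' \emph{J. Funct. Anal.}, 173, 361--400.

[16] Chen, W.-K. (2023). ``A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses.'' arXiv:2311.08351.

[17] Granot-Atedgi, E., Tka\v cik, G., Segev, R. \& Schneidman, E. (2013). ``Stimulus-dependent maximum entropy models of neural population codes.'' \emph{PLoS Comput. Biol.}, 9, e1002922.

[18] McAllester, D. \& Stratos, K. (2020). ``Formal limitations on the measurement of mutual information.'' \emph{AISTATS}. arXiv:1811.04251.

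}

\section{Appendix}

In proving \eqref{stable} we may assume $D<\infty$. For $s,t\ge0$ we have $(s+t)^2=\inf_{0<q<1}\{s^2/q+t^2/(1-q)\}$. So \eqref{stable} is equivalent to the following pair holding for all $q\in(0,1)$, with $\gamma=c^2/(1-q)\ge1$:
\begin{equation}\label{linear}
qI(V)\le I(W)+q\gamma D,\qquad qI(W)\le I(V)+q\gamma D.
\end{equation}
We often use the bound $I(V)\le\E\,\KL(V_\xi\|Q)$, valid for every law $Q$.

\textbf{Lemma 1.} \emph{
\begin{itemize}
\item[(i)] If $W$ is $c$-stable, then \eqref{linear} holds for arbitrary labels $\xi$.
\item[(ii)] A sufficient statistic of a $c$-stable channel is $c$-stable.
\item[(iii)] If $W^{(m)}$ is $c_m$-stable, $c_m\to c$, and $W^{(m)}_x\to W_x$ in total variation for each $x$, then $W$ is $c$-stable.
\end{itemize}}

\textbf{Proof.} (i) Draw $\xi_1,\dots,\xi_N$ i.i.d.\ and, conditionally on them, apply \eqref{linear} to a uniform index in $\{1,\dots,N\}$. Call the resulting quantities $I_N(V)$, $I_N(W)$ and $D_N$. Then $\E D_N=D$, and $\E I_N(V)\le I(V)$ by comparison with $Q=\E V_\xi$. If the response is quantized by a finite partition, the law of large numbers shows that the quantized $\E I_N(V)$ converges to the quantized $I(V)$. The supremum of the latter over partitions is $I(V)$. Thus $\E I_N(V)\to I(V)$, and likewise for $W$. Take expectations and let $N\to\infty$.

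(ii) Given $V$ for the statistic, compose it with the common conditional law of the response given the statistic. This leaves $I(V)$, $I(W)$ and $D$ unchanged.

(iii) For a fixed finite label, mutual information is continuous in total variation. Suppose that $h_\xi=dV_\xi/dW_\xi$ is bounded, and set $V^{(m)}_\xi\propto h_\xi W^{(m)}_\xi$. Then $V_\xi^{(m)}\to V_\xi$ in total variation. The divergences converge too, because $h_\xi\log h_\xi$ is bounded. This gives \eqref{stable}. For general $V$, use densities proportional to $\min(h_\xi,L)$ and let $L\to\infty$. $\Box$

\subsection{Proof of Theorem 1}

\textbf{Part (a).} Given $\xi$, draw $Y\sim V_\xi$ and $Z\sim W_\xi=\bigotimes_jW^j_\xi$ independently. Form $\tilde Y$ and $\tilde Z$ by keeping each coordinate with probability $q$ and erasing it otherwise, independently of everything else. Define
\[
D_j=\E\,\KL\big(P_{Y_j\mid\xi,Y_{<j}}\|W^j_\xi\big),\qquad
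\tilde D_j=\E\,\KL\big(P_{Y_j\mid\xi,\tilde Y_{<j}}\|W^j_\xi\big),\qquad \tilde D=\sum_j\tilde D_j .
\]
Then $\sum_jD_j=D$ and $D_j-\tilde D_j=I(Y_{<j};Y_j\mid\xi,\tilde Y_{<j})\ge0$. The erasure pattern is independent, so
\[
I(\xi;Y_j\mid Y_{<j})\le I(\xi,Y_{<j};Y_j\mid\tilde Y_{<j})=I(\xi;Y_j\mid\tilde Y_{<j})+D_j-\tilde D_j .
\]
Multiply by $q$ and sum over $j$. The chain rule gives
\begin{equation}\label{erase}
qI(V)\le I(\xi;\tilde Y)+q(D-\tilde D).
\end{equation}

Now pass from $Z$ to $\tilde Y$ one coordinate at a time. With $U_j=(\tilde Y_{<j},Z_{>j})$,
\[
I(\xi;\tilde Y)-I(\xi;Z)=\sum_j\big[qI(\xi;Y_j\mid U_j)-I(\xi;Z_j\mid U_j)\big].
\]
Given $(\xi,U_j)$, the variable $Z_j$ has law $W^j_\xi$, and $Y_j$ has law $P_{Y_j\mid\xi,\tilde Y_{<j}}$. Apply the first inequality of \eqref{linear} to $W^j$, conditionally on $U_j$. It bounds the $j$th term by $q\gamma\tilde D_j$. Together with \eqref{erase} and $\gamma\ge1$, this yields
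\[
qI(V)\le I(W)+q\gamma\tilde D+q(D-\tilde D)\le I(W)+q\gamma D.
\]

For the other direction take $U_j=(Y_{<j},\tilde Z_{>j})$. The second inequality of \eqref{linear} gives
\[
I(\xi;\tilde Z)-I(\xi;Y)=\sum_j\big[qI(\xi;Z_j\mid U_j)-I(\xi;Y_j\mid U_j)\big]\le q\gamma\sum_jD_j .
\]
Finally, \eqref{erase} with $V=W$ reads $qI(W)\le I(\xi;\tilde Z)$. Hence $qI(W)\le I(V)+q\gamma D$.

\textbf{Part (b).} Let $d(v,t)=v\log(v/t)-v+t$. We first show that
\begin{equation}\label{scalar}
\big|\sqrt{d(v,t)}-\sqrt{d(w,t)}\big|\le\sqrt{(1+B)\,d(v,w)}\qquad\text{if }v\ge0,\ 0<w\le e^Bt .
\end{equation}
Put $s_t(v)=\operatorname{sgn}(v-t)\sqrt{d(v,t)}$. Differentiation gives
\[
s_t'(v)=\frac1{2\sqrt{v\,g(\log(v/t))}},\qquad g(u)=\frac{e^{-u}-1+u}{u^2}=\int_0^1(1-r)e^{-ur}dr .
\]
The function $g$ is decreasing and log-convex. With $b=\log(w/t)$ and $u=\log(v/w)$, we have $s_t'(v)/s_w'(v)=\sqrt{g(u)/g(u+b)}$. The quotient $(s_t(v)-s_t(w))/s_w(v)$ is the average of this ratio, with respect to $ds_w$, between $w$ and $v$. It suffices to bound this quotient by $\sqrt{1+B}$.

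If $b\le0$, the ratio is at most $1$. If $b>0$, log-convexity makes the ratio nonincreasing in $v$. The quotient is then largest at $v=0$, where it equals $e^{-b/2}+\sqrt{b-1+e^{-b}}$. Since $1+b\le e^b$, we have $\sqrt{b-1+e^{-b}}\le e^{b/2}-e^{-b/2}$. So the square of the quotient is at most $b-1+2e^{-b}+2(1-e^{-b})=1+b$. This proves \eqref{scalar}.

Fix $y$, and regard the densities $v=v_\xi(y)$ and $w=w_\xi(y)$ as random variables in $\xi$. We may assume $w>0$. Let $w_0=\min_\xi w$. Define $\mathrm{Ent}(v)=\inf_{t>0}\E\,d(v,t)=\E\,d(v,\E v)$. We claim that
\begin{equation}\label{pointwise}
\big|\sqrt{\mathrm{Ent}(v)}-\sqrt{\mathrm{Ent}(w)}\big|\le\sqrt{(1+B)\,\E\,d(v,w)} .
\end{equation}
The upper bound on $\mathrm{Ent}(v)$ follows from \eqref{scalar} with $t=\E w$ and Minkowski's inequality. The upper bound on $\mathrm{Ent}(w)$ follows in the same way with $t=\E v$, provided that $\E v\ge w_0$.

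If $\E v<w_0$, replace $v$ by $v+z$, and increase the constant $z$ from $0$ until the mean reaches $w_0$. By Jensen's inequality,
\[
\frac{d}{dz}\mathrm{Ent}(v+z)=\E\log\frac{v+z}{\E v+z}\le0,\qquad
\frac{d}{dz}\E\,d(v+z,w)=\E\log\frac{v+z}{w}\le\log\frac{\E v+z}{w_0}\le0 .
\]
So the upper bound on $\mathrm{Ent}(w)$ for the shifted variable implies the one for $v$. This proves \eqref{pointwise}.

The integrals over $y$ of $\mathrm{Ent}(v)$, $\mathrm{Ent}(w)$ and $\E\,d(v,w)$ are $I(V)$, $I(W)$ and $D$. Minkowski's inequality in $y$ now gives \eqref{stable}.

\textbf{Part (c).} Only finitely many means $\mu$ occur in any instance of \eqref{stable}. For $N(\mu,1)$, let $Z_1,\dots,Z_m$ be i.i.d.\ $N(\mu/\sqrt m,1)$, each conditioned on $|Z_j|\le m^{1/4}$. Each coordinate has log-likelihood ratios $O(m^{-1/4})$. By (a) and (b), the vector is $(1+o(1))$-stable. The statistic $\sum_jZ_j/\sqrt m$ is sufficient. Its law tends to $N(\mu,1)$ in total variation, because the conditioning event has probability tending to one. Lemma 1 shows that $N(\mu,1)$ is $1$-stable. Whitening and (a) give the vector case.

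For the Poisson channel, take $Z_j\sim\mathrm{Poisson}(\mu/m)$ conditioned on $Z_j\le1$. These satisfy the hypothesis of (b) with the given $B$. Their sum is sufficient and tends to $\mathrm{Poisson}(\mu)$ in total variation. $\Box$

\subsection{Proof of Theorem 2}

We use two published transport inequalities.
\begin{itemize}
\item[T1.] If $P$ has density $e^{-U}$ with $\nabla^2U\succeq\delta I_n$, then every $Q$ has a coupling $Z\sim P$, $Z'\sim Q$ with $\E|Z-Z'|^2\le2\KL(Q\|P)/\delta$ [15].
\item[T2.] If $P$ is a product law, then every $Q$ has a coupling $Y\sim P$, $Y'\sim Q$ with $\E\sum_j\Pr[Y_j\ne Y'_j\mid Y]^2\le2\KL(Q\|P)$. There is also a coupling satisfying this with $Y'$ as the conditioning variable [13, 14].
\end{itemize}

\textbf{Step 1: a covariance bound.} Fix a vector $\theta$ in the convex set defined by $|\theta_j|+\sum_l|J_{jl}|\le b$. Let $Y$ have the corresponding law $W_\theta$, and draw $Z\sim N(J^{1/2}Y,I_n)$. Given $Z$, the spins have a product law $P_Z$ with fields $h=\theta+J^{1/2}Z$. The density of $Z$ is proportional to $e^{-|z|^2/2}\prod_j\cosh h_j$, so its potential has Hessian at least $I_n-J\succeq\delta I_n$. Since $\E|h_j|\le b+1$ and $\operatorname{sech}h\ge e^{-|h|}$,
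\[
\Cov(Y)\succeq\operatorname{diag}(\E\operatorname{sech}^2h_j)\succeq s^2I_n,\qquad s=e^{-b-1}.
\]

\textbf{Step 2: couplings.} We claim that every law $Q$ has a coupling $Y\sim W_\theta$, $Y'\sim Q$ with
\begin{equation}\label{bary}
\E\big|\E[Y'-Y\mid Y]\big|^2\le(40/\delta)\,\KL(Q\|W_\theta),
\end{equation}
and also a coupling satisfying this with $Y'$ as the conditioning variable.

Attach $Z'\sim N(J^{1/2}Y',I_n)$ to $Y'$. By the chain rule, $\KL(Q\|W_\theta)=m_1+m_2$, where $m_1$ is the divergence of $Z'$ from $Z$ and $m_2=\E\,\KL(P_{Y'\mid Z'}\|P_{Z'})$. Build the coupling in three stages. First couple $Z$ and $Z'$ by T1. Given these, couple $Y\sim P_Z$ and $Y''\sim P_{Z'}$ maximally in each coordinate, independently across coordinates. Last, draw $Y'$ given $(Z',Y'')$ from the appropriate coupling in T2, conditionally independently of $(Z,Y)$.

The log-probability of a spin is $2$-Lipschitz in its field. Hence the probability of $Y_j\ne Y''_j$ is at most $2|h_j-h'_j|$, given either $(Z,Z',Y)$ or $(Z,Z',Y'')$. Also $|h-h'|\le|Z-Z'|$. Write $Y'-Y=(Y''-Y)+(Y'-Y'')$. By the conditional independence and Jensen's inequality, the conditional mean in either version of \eqref{bary} has $L^2$ norm at most
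\[
4\sqrt{2m_1/\delta}+2\sqrt{2m_2}\le\sqrt{40(m_1+m_2)/\delta}.
\]

\textbf{Step 3: information bounds the posterior variance.} Now let $\theta=\theta(x(\xi))$, let $\Lambda$ be the log-partition function, and let $Y'\sim V_\xi$. Draw $\xi'$ afresh from the posterior of $\xi$ given $Y'$, and let $\nu$ be the law of $Y'$ given $(\xi,\xi')$. By symmetry,
\[
\E\,\KL(\nu\|W_{\xi'})=\E\,\KL(\nu\|W_\xi)=D+I(Y';\xi'\mid\xi)\le D+I(V).
\]
On the other hand, Jensen's inequality and Step 1 give
\[
\KL(\nu\|W_\xi)+\KL(\nu\|W_{\xi'})\ge-2\log\sum_y\sqrt{w_\xi w_{\xi'}}=\Lambda(\theta)+\Lambda(\theta')-2\Lambda\big(\tfrac{\theta+\theta'}2\big)\ge\tfrac{s^2}4|\theta-\theta'|^2 .
\]
With $\bar\theta=\E[\theta\mid Y']$, it follows that
\begin{equation}\label{mmse}
\E|\theta-\bar\theta|^2=\tfrac12\E|\theta-\theta'|^2\le4(I(V)+D)/s^2 .
\end{equation}

\textbf{Step 4: conclusion.} Put $\kappa=\sqrt{160/\delta}/s$. With $\theta^\circ$ an independent copy of $\theta$, the information density of $W$ is
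\[
i(\xi,y)=\theta^Ty-\Lambda(\theta)-\log\E\exp\big(y^T\theta^\circ-\Lambda(\theta^\circ)\big).
\]
It is concave in $y\in\mathbb R^n$, and its gradient at $Y\sim W_\xi$ is $\theta-\E[\theta\mid Y]$. Given $\xi$, use the first coupling of Step 2. Cauchy--Schwarz and \eqref{mmse} with $V=W$ give
\[
I(V)\le D+\E\,i(\xi,Y')\le D+I(W)+\E\big[\nabla i(\xi,Y)^T(Y'-Y)\big]\le D+I(W)+\kappa\sqrt{I(W)D}.
\]

Next use the second coupling. Let $\rho$ be the posterior of $\xi$ given $Y'$, and let $\bar\Lambda=\E[\Lambda(\theta)\mid Y']$. The Gibbs variational inequality gives
\[
i(\xi,Y)\le\KL(\rho\|P_\xi)+(\theta-\bar\theta)^TY-(\Lambda(\theta)-\bar\Lambda).
\]
The first term has mean $I(V)$. Both $\Lambda(\theta)-\bar\Lambda$ and $(\theta-\bar\theta)^TY'$ have mean zero. Therefore
\[
I(W)\le I(V)+\E\big[(\theta-\bar\theta)^T(Y-Y')\big]\le I(V)+\kappa\sqrt{I(V)D}+\kappa D.
\]
The constant $c=9/(s\sqrt\delta)$ satisfies $2c\ge\kappa$ and $c^2\ge\kappa\ge1$. So these two bounds imply \eqref{stable}. $\Box$

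\subsection{Proof of Theorem 3}

Given that the chosen exemplar is $x$ and the test response is $y$, let $\varphi_k(x,y)$ be the probability that the classifier succeeds. Let $\psi_k(x,y)$ be the probability that the Bayes rule fails. Then
\begin{equation}\label{basic}
\int\varphi_k(x,y)\,dG(x)=\frac1k,\qquad \psi_k(x,y)\,w_x(y)\le k\,p(y).
\end{equation}
The identity holds because, for fixed $y$, the chosen index is independent of everything the classifier sees. The inequality follows from the union bound and Markov's inequality, $G\{x':w_{x'}(y)\ge w_x(y)\}\le p(y)/w_x(y)$.

\textbf{Part (a).} We use Lemma 1(i) with $\xi=X$, and omit the subscript $K(x)$.

For the upper bound, assume $F<\infty$ and let $V_x$ have density $\psi(x,y)w_x(y)/e(x)$. This is at most $w_x(y)/e(x)$, so $D\le F$. By \eqref{basic} it is also at most $K(x)p(y)/e(x)$, so $I(V)\le R+F$. Stability gives the claim.

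For the lower bound, we may assume $A<R-H$, since otherwise the left side is not positive. Let $V_x$ have density $\varphi(x,y)w_x(y)/a(x)$. Then $D=A+\E_V\log\varphi\le A$. Put $\beta(k)=\Pr[K(X)=k]$ and $f(x,y)=K(x)\beta(K(x))\varphi(x,y)$. By \eqref{basic}, for every $y$,
\[
\int f(x,y)\,dG(x)\le\sum_kk\beta(k)\int\varphi_k(x,y)\,dG(x)=1 .
\]
The Donsker--Varadhan inequality therefore gives $I(V)\ge\E_V\log f=R-H-A+D$. By stability,
\[
\sqrt I\ge\sqrt{R-H-A+D}-c\sqrt D .
\]
Since $c\ge1$, the right side is nonincreasing in $D$. Substituting $D=A$ finishes the proof.

\textbf{Part (b).} Fix a finite label $\xi$, a channel $V$ with $D<\infty$, and $\epsilon>0$. Let the stimulus be $s=(\xi_1,\dots,\xi_n)$ with i.i.d.\ coordinates, and let neuron $j$ respond according to $W_{\xi_j}$. This population has information $nI(W)$.

Compare it with the same experiment run with responses from $\bigotimes_jV_{\xi_j}$. Under $V$, the law of large numbers shows that the information density $i_V$ is $nI(V)+o_P(n)$, and that the log-likelihood ratio of $V$ to $W$ is $nD+o_P(n)$. Suppose that an event has probability tending to one under $V$. Changing measure, we find that
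\begin{equation}\label{change}
\Pr\nolimits_W[\text{event}\mid s]\ge\tfrac12e^{-n(D+\epsilon)}
\end{equation}
for all $s$ outside a set of vanishing probability.

Suppose $\epsilon<I(V)$ and take $k=\lfloor e^{n(I(V)-\epsilon)}\rfloor$. By \eqref{basic}, the Bayes rule for $V$ has error at most $\E_V\min(1,ke^{-i_V})\to0$ under $V$. Let the classifier use this rule with probability $1/2$, and guess uniformly otherwise. Then $a_k(s)\ge1/(2k)$ for all $s$, so \eqref{change} gives $A\le n(D+\epsilon)+o(n)$. Apply the lower bound in \eqref{bracket}, and let $n\to\infty$ and $\epsilon\to0$. We obtain $\sqrt{I(V)}\le\sqrt{I(W)}+c\sqrt D$. This is trivial if $I(V)=0$.

Now take $k=\lceil e^{n(I(V)+\epsilon)}\rceil$ and $t=n(I(V)+\epsilon/2)$. By \eqref{basic}, every classifier has accuracy at most $\Pr_V[i_V>t]+e^t/k\to0$ under $V$. So \eqref{change} applies to the event that the Bayes rule for $W$ fails. Also $e_k(s)\ge e^{-O(n)}$ for all $s$, since a false exemplar may equal $s$. Hence $F\le n(D+\epsilon)+o(n)$. The upper bound in \eqref{bracket} gives
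\[
\sqrt{I(W)}\le\sqrt{I(V)+D}+c\sqrt D\le\sqrt{I(V)}+(c+1)\sqrt D.\quad\Box
\]

\subsection{Proofs of the corollaries and Proposition 1}

\textbf{Proof of Corollary 1.} (a) Apply the lower bound of Theorem 3 to the Bayes rule with $K=\min(K^*/2,2^L)$, so that $A\le\log2$. The variable $\log_2K$ is a nonnegative integer with mean $R/\log2$. Comparison with the geometric law gives $H\le1+\log(1+R/\log2)\le1+1.22\sqrt R$. Thus
\[
(\sqrt R-0.61)^2-1.38\le R-H\le(\sqrt I+c)^2,
\]
and $\sqrt R\le\sqrt I+c+1.8$. As $L\to\infty$ we have $R\to I_{TH}-\log2$, so $\sqrt{I_{TH}}\le\sqrt I+c+3$. In particular $I_{TH}$ is finite. The upper bound of Theorem 3 with $K=K^*$ has $F\le\log2$, and gives $\sqrt I\le\sqrt{I_{TH}}+c+1$.

(b) The upper bound is \eqref{bracket} with $k=2$. For the lower bound, break ties by independent uniform tags. The union bound gives $e_k(x)\le(k-1)e_2(x)$. Hence $K^*\ge1/(2e_2)$ and $I_{TH}\ge F_2-\log2$. Now apply (a).

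(c) We may assume $\hat I_{HD}>0$. Put $z=\sqrt2\,(\sqrt R-\hat I_{HD}^{1/2})_+$. By \eqref{pibound} and the bound $\Phi(-z)\ge\frac12e^{-z^2/2-z}$,
\[
A\le z^2/2+z+\log4\le(z/\sqrt2+1.2)^2 .
\]
Substitute this in \eqref{bracket}. $\Box$

\textbf{Proof of Corollary 2.} Let $P$ be the joint law of $(X,Y)$. Let $P'$ be another joint law, with stimulus marginal $G'$ and mutual information $I'$. Write $m=\KL(P'\|P)=m_1+m_2$, where $m_1=\KL(G'\|G)$. Let $I''$ be the information of $W$ under $G'$. By stability, $\sqrt{I'}$ and $\sqrt{I''}$ are within $c\sqrt{m_2}$.

Couple $X\sim G$ and $X'\sim G'$ by T1, and apply stability with $\xi=(X,X')$ and $V_\xi=W_{X'}$. Here $D\le\tau^2m_1$, so $\sqrt{I''}$ and $\sqrt I$ are within $c\tau\sqrt{m_1}$. By Cauchy--Schwarz, $\sqrt{I'}$ and $\sqrt I$ are within $c'\sqrt m$.

For $P'\propto\psi_kP$ we have $m\le\bar F$, and \eqref{basic} gives $I'\le\log k+\bar F$. For $P'\propto\varphi_kP$ we have $m\le\bar A$, and the Donsker--Varadhan inequality gives
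\[
I'+m_1=\KL(P'\|G\otimes P'_Y)\ge\E_{P'}\log(k\varphi_k)=\log k+m-\bar A.
\]
So $I'\ge\log k-\bar A$ in this case, and both bounds follow. $\Box$

\textbf{Proof of Corollary 3.} Given a list of length $M$, let $\xi$ be a uniform index. The probability $\varphi(\xi,y)$ that the rule outputs $\xi$ averages to at most $1/M$ for each $y$. So the proof of the lower bound in Theorem 3(a) applies with $R=\log M$, $H=0$ and $A\le-\log(1-\epsilon)$. This gives the upper bound on $M_\epsilon$.

For the lower bound, by continuity in $C$ it suffices to treat finite $\mathcal S$. Let $G$ attain $C$. The Kuhn--Tucker conditions give $\KL(W_x\|P_Y)=C$ on the support of $G$. We may assume that the claimed bound is positive. Put $t=\log(2/\epsilon)$ and $k=\lfloor\exp(C-t-3c\sqrt{Ct})\rfloor$.

Call $x$ bad if $e_k(x)>\epsilon/2$, and let $\beta$ be the probability of a bad stimulus. Let $V_x$ have density $\psi_kw_x/e_k(x)$ for bad $x$, and set $V_x=W_x$ otherwise. Then $D\le\beta t$, and by \eqref{basic},
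\[
I(V)\le(1-\beta)C+\beta(\log k+t)\le C-3\beta c\sqrt{Ct}.
\]
Stability gives $\frac32\beta c\sqrt t\le\sqrt C-\sqrt{I(V)}\le c\sqrt{\beta t}$, so $\beta\le4/9$.

By Markov's inequality, an exemplar that is not bad has error at most $\epsilon$, given the other exemplars, with probability at least $1/2$. Some draw therefore contains at least $5k/18\ge k/4$ such exemplars, and we keep only those. Rounding in the definition of $k$ costs at most a further factor of two. $\Box$

\textbf{Proof of Proposition 1.} Suppose that supports are equal or disjoint, and let $T$ be the support of $W_\xi$. When $D<\infty$, the response determines $T$ under both $V$ and $W$. So each information equals $H(T)+I(\xi;Y\mid T)$. Given $T$, Theorem 1(b) applies with a finite $B$ that depends only on $W$. By Minkowski's inequality, the conditional informations satisfy \eqref{stable}. The map $z\mapsto\sqrt{H(T)+z^2}$ is $1$-Lipschitz, so $W$ is stable.

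Otherwise there are $x$ and $x'$ such that $W_x$ gives the support of $W_{x'}$ a probability $\alpha\in(0,1)$. Give $x$ probability $\eta$ and $x'$ probability $1-\eta$. Observing only whether $Y$ falls outside that support shows that $I(W)\ge(1-\alpha)\eta\log(1/\eta)-O(\eta)$. Let $V_x$ be $W_x$ conditioned on that support, and let $V_{x'}=W_{x'}$. Then $D=\eta\log(1/\alpha)$ and $I(V)\le\eta\,\KL(V_x\|W_{x'})=O(\eta)$. Letting $\eta\to0$ contradicts \eqref{stable} for every $c$. $\Box$

\end{document}
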